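# Realizable Frequency-Current Curves of First-Order High-Pass Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order High-Pass (HP) neuron closes a positive feedback loop around a sigmoid through a first-order high-pass filter. A recent formula gives its frequency-current (FI) curve in the singular limit. This paper solves the inverse problem in the same limit: which curves can be obtained, and what does a curve reveal about the sigmoid? We show that an HP neuron with a nondecreasing sigmoid fires at the rate of a leaky integrate-and-fire neuron with the same time constant, driven by an operator concave function of the input. Conversely, every positive operator concave drive arises, up to locally uniform approximation on the high-gain zone. When the time constant is free, the positive curves that can be approximated are exactly the operator concave ones. Finitely many firing rates in a given zone can be matched exactly if and only if two explicit Hankel matrices are positive definite, and they can then be matched with either a Type I or a Type II onset. Finally, the FI curve and the time constant determine the outer branches visited by the spikes, up to an additive constant. For nondecreasing sigmoids, the worst-case error of this recovery at a given point decays only logarithmically with the measurement error, and we find its exact leading constant.

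## I. Introduction

Since the work of Hodgkin [1], neurons have been classified by their frequency-current (FI) curve, which gives the firing rate under each constant input. An onset of firing is of Type I if the rate starts from zero, and of Type II otherwise [2]. Analysis usually goes from a model to its curve. A designer faces the opposite task: the curve is prescribed, and a model has to be found.

The *High-Pass (HP) neuron* [3] is a natural setting for this task, because at first order it consists of one time constant and one freely chosen function, its sigmoid. Fernandez Lorden, Adriaens, Franci, and Bainier [4] expressed its period as an integral for a very large class of sigmoids. They deduced that its FI curve is smooth, positive, and has at most one local maximum. Adriaens et al. [5] used this formula to fit a parametric family of sigmoids to a conductance-based model by least squares. Earlier period formulas for related oscillators concern specific piecewise-linear or cubic nonlinearities [6], [7]. These works leave open which curves become reachable when the whole sigmoid is free.

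This paper answers that question in the singular limit used in [4]. Our main result concerns nondecreasing sigmoids and a fixed time constant. Up to locally uniform approximation, their FI curves are exactly the leaky integrate-and-fire (LIF) curve composed with a positive *operator concave* function. We also treat arbitrary sigmoids, give an exact test for finitely many firing rates, and determine how accurately a nondecreasing sigmoid can be recovered from its curve.

The starting point is that the period formula of [4] is a Stieltjes transform. The tools we then use are classical: Brown's theorem on strongly operator convex functions [8], the Markov–Krein exponential transform and the truncated moment problem [9], [10], and the extremal function of Bohr's inequality [11], [12]. Related questions of feasibility and stability have been studied for Stieltjes functions [13] and for the truncated Hilbert transform [14]. To our knowledge, the resulting statements about FI curves are new.

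Section II fixes the notation. Section III recalls the model and attaches a measure to each sigmoid. Section IV characterizes the realizable curves, Section V treats finite data, and Section VI studies the recovery of the sigmoid. Section VII concludes, and the proofs are gathered in the Appendix.

## II. Preliminaries

Throughout, we fix $a<b$ and write $J=(a,b)$, $\ell=b-a$, and $E=\mathbb R\setminus J$. Locally uniform convergence means uniform convergence on compact subsets of $J$.

**Definition 1 (Sigmoids).** Following [4], $\mathcal S$ is the class of continuous functions $\sigma:\mathbb R\to\mathbb R$ whose S-curve $\psi(v)=\sigma(v)-v$ increases strictly on $J$, decreases strictly on each component of $E$, and tends to $\mp\infty$ as $v\to\pm\infty$. The interval $J$ is the *high-gain zone*.

We denote by $\mathcal M$ the nondecreasing members of $\mathcal S$. We call $\sigma\in\mathcal M$ *regular* if it is bounded and $C^\infty$, with $\sigma'>0$ and $\sigma''(a)>0>\sigma''(b)$.

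**Definition 2 (Operator concavity).** A continuous function $G:J\to\mathbb R$ is *operator concave* if
$$G\Big(\frac{A+B}{2}\Big)-\frac{G(A)+G(B)}{2}$$
is positive semidefinite for all Hermitian matrices $A,B$ of equal size with eigenvalues in $J$.

These functions form a convex cone. It contains the affine functions, the concave parabolas, and the powers $(u-a)^\alpha$ with $0<\alpha<1$. Matrices of size one show that its members are concave.

**Definition 3 (Potentials).** For a measure $\mu$ on $E$, let
$$U_\mu(u)=\int_E\frac{d\mu(v)}{|u-v|},\qquad u\in J.$$
We write $U_\rho$ when $d\mu=\rho\,dv$. The class $\mathcal P$ consists of the functions $c+U_\mu$ with $c\ge0$, $\mu\ge0$, and $\int d\mu/(1+|v|)<\infty$. The subclass $\mathcal P_1$ consists of those for which $\mu$ has a density $0\le\rho\le1$.

The following known result links the last two definitions.

**Theorem 4 (Brown [8]).** *A function $g:J\to(0,\infty)$ belongs to $\mathcal P$ if and only if $1/g$ is operator concave.*

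## III. The branch measure

For $\sigma\in\mathcal S$ and $\tau>0$, the first-order HP neuron is
$$\tau\dot x=-x+\sigma(v),\qquad v=u+\sigma(v)-x.$$
As in [4], the algebraic loop is understood as the singular limit of a fast dynamics for $v$. All results below concern this limit.

Let $v^-<a$ and $v^+>b$ be defined by $\psi(v^-)=\psi(b)$ and $\psi(v^+)=\psi(a)$. Under a constant input $u\in J$, the variable $v$ slides from $v^-$ to $a$, jumps to $v^+$, slides to $b$, and jumps back. Let $V^-$ and $V^+$ be the inverses of $\psi$ on these two branches. By [4, Theorem 4], the period is
$$T(u)=\tau\int_{\psi(a)}^{\psi(b)}\Big(\frac1{u-V^-(z)}+\frac1{V^+(z)-u}\Big)dz,\tag{1}$$
and the FI curve is $f=1/T$.

We define the *branch measure* $\mu_\sigma$ as the sum of the images of Lebesgue measure on $[\psi(a),\psi(b)]$ under $V^-$ and $V^+$. For an interval $[p,q]$ inside $[v^-,a]$ or $[b,v^+]$,
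$$\mu_\sigma([p,q])=\psi(p)-\psi(q)=(q-p)-\big(\sigma(q)-\sigma(p)\big).\tag{2}$$
Formula (1) then reads
$$T=\tau\,U_{\mu_\sigma}.\tag{3}$$

**Lemma 5 (Branch measures).**

1. *A positive measure is the branch measure of some $\sigma\in\mathcal S$ if and only if it is finite, has no atoms, has a support of the form $[v^-,a]\cup[b,v^+]$, and gives equal masses to these two intervals. It comes from some $\sigma\in\mathcal M$ if and only if, in addition, it has a density bounded by 1.*
2. *The FI curve and $\tau$ determine $\mu_\sigma$. They therefore determine $v^\pm$, and determine $\sigma$ on $[v^-,a]\cup[b,v^+]$ up to one additive constant.*

The time constant is needed in the second point, since for every $r>0$ the substitution
$$(\psi,\tau)\mapsto(\psi/r,\ r\tau)\tag{4}$$
leaves (3) unchanged.

## IV. The realizable FI curves

Consider the LIF neuron $\tau\dot y=-y+1+G$, which is reset to $0$ when $y$ reaches $1$. Under a constant drive $G>0$, it fires at the rate
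$$\Lambda_\tau(G)=\frac1{\tau\ln(1+1/G)}.$$
It was noted in [4], following [6], that a piecewise-linear sigmoid has the same logarithmic onset as this model. The relation in fact extends to the whole curve and to every nondecreasing sigmoid. It rests on the following form of the Markov–Krein correspondence [9], [10], adapted to the two-sided kernel $1/|u-v|$.

**Lemma 6 (Exponential transform).** *A function $g:J\to\mathbb R$ belongs to $\mathcal P_1$ if and only if $e^g-1$ belongs to $\mathcal P$.*

**Theorem 7 (Nondecreasing sigmoids).** *Fix $\tau>0$. For $f:J\to(0,\infty)$, the following are equivalent:*

1. *$f$ is a pointwise limit of FI curves with time constant $\tau$ and sigmoids in $\mathcal M$;*
2. *$f$ is a locally uniform limit of FI curves with time constant $\tau$ and regular sigmoids;*
3. *$f=\Lambda_\tau\circ G$ for a positive operator concave function $G$ on $J$.*

*In particular, the FI curve of every $\sigma\in\mathcal M$ has exactly the form in point 3.*

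The equality of masses in Lemma 5, which expresses that the cycle closes, leaves no trace in this theorem. It can always be restored far from the high-gain zone, where the state moves quickly and spends little time.

Since $\Lambda_\tau(\tau f)\to f$ as $\tau\to\infty$, the LIF nonlinearity disappears when the time constant is free.

**Theorem 8 (Arbitrary sigmoids).** *For $f:J\to(0,\infty)$, the following are equivalent:*

1. *$f$ is a pointwise limit of FI curves with sigmoids in $\mathcal S$ and arbitrary time constants;*
2. *$f$ is a locally uniform limit of FI curves with regular sigmoids and arbitrary time constants;*
3. *$f$ is operator concave.*

By (4), the time constant in point 1 can also be fixed in advance. The two theorems sharpen the unimodality of [4, Corollary 6] as follows.

**Corollary 9 (Shape of the FI curve).**

1. *The FI curve of every $\sigma\in\mathcal S$ is strictly concave on $J$.*
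2. *For $\sigma\in\mathcal M$, the FI curve between any two inputs of $J$ lies on or above the LIF curve that has the same $\tau$, an affine drive, and the same rates at these two inputs.*
3. *Any positively weighted sum of the FI curves of finitely many HP neurons with zone $J$ is a locally uniform limit of FI curves of single HP neurons.*

If the high-gain zone of a sigmoid merely contains $J$, its branch measure is still carried by $E$. The implications from point 1 to point 3 then hold on $J$ with the same proofs. Operator concavity is also preserved by affine changes of variable. Using part of the zone and rescaling the input, as in [5], therefore does not remove these restrictions.

**Example 10 (Hard saturation).** Let $\sigma(v)=k\max(-1,\min(v,1))$ with $k>1$. Then $J=(-1,1)$, and $\mu_\sigma$ is Lebesgue measure on two intervals of length $2(k-1)$. Formula (3) gives
$$f(u)=\Lambda_\tau\Big(\frac{1-u^2}{4k(k-1)}\Big),$$
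so the drive is a parabola.

**Example 11 (Cosine tuning).** The curve $f(u)=\cos(\pi u/2)$ on $(-1,1)$ is positive, analytic, and strictly concave, yet it is not a limit of FI curves. If $1/f$ were in $\mathcal P$, Stieltjes inversion would assign the negative mass $-2/\pi$ to its pole at $v=3$.

## V. Matching finitely many rates

Let $u_1<\dots<u_n$ be inputs in $J$, with $n\ge2$, and let $T_1,\dots,T_n>0$ be target periods. For $h\in\mathbb R^n$ and $0\le k\le n-1$, set
$$m_k=\sum_{i=1}^n h_i\,\frac{(u_i-a)^k(u_i-b)^{n-1-k}}{\prod_{j\ne i}(u_i-u_j)}.\tag{5}$$
We say that $h$ *passes the test* if both Hankel matrices
$$H_0=(m_{i+j})_{0\le i,j\le\lfloor(n-1)/2\rfloor},\qquad H_1=(m_{i+j+1})_{0\le i,j\le\lfloor(n-2)/2\rfloor}$$
are positive definite. The next result involves no approximation.

**Theorem 12 (Exact matching).**

1. *Given $\tau$, a strictly increasing $\sigma\in\mathcal S$ with $T(u_i)=T_i$ for all $i$ exists if and only if $(e^{T_i/\tau}-1)_i$ passes the test.*
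2. *When such a sigmoid exists, it can be chosen regular. It can also be chosen bounded and strictly increasing with any prescribed onset type, I or II, at each edge.*
3. *Some pair $(\sigma,\tau)\in\mathcal S\times(0,\infty)$ matches the data if and only if $(T_i)_i$ passes the test. In that case, the time constants allowed in point 1 form an interval $(\tau^*,\infty)$ with $0\le\tau^*<\infty$.*

By points 2 and 3, finitely many exact rates inside the zone never determine the onset type, however close to the edges they are measured.

**Example 13 (Three rates).** Take $J=(-1,1)$, the inputs $-\frac12,0,\frac12$, and $h=(h_1,h_2,h_1)$. Then $m_0=m_2=5h_1-4h_2$ and $m_1=4h_2-3h_1$, so the test reads
$$h_2<h_1<\tfrac43h_2.$$
No first-order HP neuron with this zone fires at $70$, $100$, and $70$ Hz at these inputs, although these rates lie on a positive concave curve. The rates $80$, $100$, and $80$ Hz are realizable. A strictly increasing sigmoid produces them exactly when $\tau>\tau^*\approx21.1$ ms.

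## VI. Recovering the sigmoid

Lemma 5 shows that an exact FI curve identifies the outer branches. We now measure the effect of an error in the curve.

Fix $\tau$ and a point $w>b$; the left branch is symmetric. Consider all pairs $\sigma_1,\sigma_2\in\mathcal M$ whose spikes reach $w$, meaning that $v^+\ge w$ for both, and whose period curves differ by at most $\delta\tau$ everywhere on $J$. No upper bound is imposed on the spike amplitudes. Taking the supremum over these pairs, define
$$\mathcal E(\delta,w)=\sup\big|\big(\sigma_1(w)-\sigma_1(b)\big)-\big(\sigma_2(w)-\sigma_2(b)\big)\big|.$$

**Theorem 14 (Resolution limit).** *For fixed $w>b$, as $\delta\to0$,*
$$\mathcal E(\delta,w)\sim\frac{\pi^2}{2}\,\frac{(w-a)(w-b)}{b-a}\,\frac1{\ln(1/\delta)}.$$

Asymptotically, halving the uncertainty on the sigmoid requires twice as many correct digits in the period. For $J=(-1,1)$, $w=2$, and $\delta=10^{-16}$, the leading term is still about $0.2$, for an increment that lies in $[0,1]$ a priori. A close fit of an FI curve thus says little about the sigmoid unless its shape is otherwise constrained.

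## VII. Conclusions and perspectives

In the singular limit and up to locally uniform approximation, operator concavity is the only constraint on the FI curve of a first-order HP neuron. It applies to the curve itself for arbitrary sigmoids, and to the equivalent LIF drive for nondecreasing sigmoids with a given time constant. Exact matching of finite data reduces to two matrix inequalities, while recovery of a nondecreasing sigmoid is only logarithmically stable.

Three questions remain open. The regular sigmoids built here may have many inflection points, and it would be useful to characterize the curves of sigmoids with only one. We have not studied how far the test of Theorem 12 can be violated when the fast timescale is small but nonzero. Finally, one may ask how a known bound on the spike amplitude changes the constant of Theorem 14.

## Appendix

### A. Two auxiliary lemmas

The map $\theta(v)=(v-a)/(2v-a-b)$ is a homeomorphism from $E$ onto $[0,1]\setminus\{\frac12\}$. For $u\in J$ and $v\in E$, we have
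$$\ell\,|v-u|=|v-a|(b-u)+|v-b|(u-a).\tag{6}$$
It follows that
$$\frac1{|u-v|}=\frac{\ell\,K(u,\theta(v))}{|2v-a-b|},\qquad K(u,\theta)=\frac1{\theta(b-u)+(1-\theta)(u-a)}.\tag{7}$$
Since $K(u,\frac12)=2/\ell$ is constant, $\mathcal P$ is exactly the set of functions
$$g(u)=\int_{[0,1]}K(u,\theta)\,d\lambda(\theta),\tag{8}$$
where $\lambda$ is a finite positive measure. The constant $c$ corresponds to an atom at $\frac12$.

**Lemma 15 (Closedness).** *The classes $\mathcal P$ and $\mathcal P_1$ are closed under finite pointwise limits on $J$.*

*Proof.* Let $g_j\to g$, with representing measures $\lambda_j$. At the midpoint of $J$, we have $K=2/\ell$ for every $\theta$, so the masses of the $\lambda_j$ are bounded. A subsequence converges weakly to some $\lambda$, which represents $g$ because $K(u,\cdot)$ is continuous.

Membership in $\mathcal P_1$ means that, on $[0,1]\setminus\{\frac12\}$, the measure is dominated by the image of $\ell\,dv/|2v-a-b|$. This bound passes to $\lambda$ by testing against nonnegative continuous functions that vanish near $\frac12$. ∎

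Let $E_R=[a-R,a]\cup[b,b+R]$. A density on $E_R$ is *balanced* if it gives equal masses to the two intervals. Let $\mathcal D_R$ be the set of balanced $C^\infty$ densities on $E_R$ that satisfy $0<\rho<1$ away from $a$ and $b$, together with a condition chosen in advance at each of these two edges:

- at a *smooth edge*, $\rho$ vanishes and has a nonzero one-sided derivative;
- at a *corner edge*, $0<\rho<1$.

For each choice of edge conditions, $\mathcal D_R$ is convex.

**Lemma 16 (Approximation).** *Let $g=c+U_\rho\in\mathcal P_1$.*

1. *For all large $R$, there is a balanced density $\rho_R:E_R\to[0,1]$, equal to $\rho$ on $E_{\sqrt R}$, such that $\sup_J|U_{\rho_R}-g|\to0$ as $R\to\infty$.*
2. *For any edge conditions, there are $\tilde\rho_R\in\mathcal D_R$ with $U_{\tilde\rho_R}\to g$ locally uniformly as $R\to\infty$.*
3. *Every element of $\mathcal D_R$ is the density of the branch measure of a bounded, strictly increasing sigmoid. A corner edge has a Type I onset and a smooth edge has a Type II onset. If both edges are smooth, the sigmoid can be taken regular.*

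*Proof.* 1) Let $r=\sqrt R$. Keep $\rho$ on $E_r$, set the density to $1$ on $(b+r,b+e^cr]$, and set it to $0$ elsewhere. The potential of the discarded tail tends to $0$ uniformly on $J$. The added block has the potential $\ln\frac{b+e^cr-u}{b+r-u}$, which tends to $c$ uniformly on $J$.

The two masses now differ by some $d\le e^cr$. Add the density $2d/R$ on the outer half of the lighter component of $E_R$. For large $R$, that half was empty and $2d/R\le1$. The result is balanced, and its potential has changed by at most $2d/R\to0$.

2) Approximate $\rho_R$ in $L^1$ by a function satisfying every condition of $\mathcal D_R$ except balance. Then multiply its heavier side by the ratio of the smaller mass to the larger. This last step changes the function in $L^1$ by the difference of the masses, which is at most the approximation error. We can therefore find $\tilde\rho_R\in\mathcal D_R$ with $\|\tilde\rho_R-\rho_R\|_1\le1/R$. The two potentials differ at $u$ by at most $1/(R\operatorname{dist}(u,E))$.

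3) Let $\tilde\rho\in\mathcal D_R$ have mass $\Delta$ on each side. Extend $1-\tilde\rho$ to a positive integrable function $\sigma'$ on $\mathbb R$, smooth except at corner edges, such that
$$\sigma'>1\ \text{on }J,\qquad \sigma'<1\ \text{outside }[a,b],\qquad \int_J(\sigma'-1)\,dv=\Delta.$$
At a smooth edge, the nonzero derivative of $\tilde\rho$ allows $\sigma'$ to cross $1$ smoothly. A primitive $\sigma$ is a bounded, strictly increasing member of $\mathcal S$ with $v^-=a-R$ and $v^+=b+R$. Its branch measure has density $\tilde\rho$ by (2), and it is regular if both edges are smooth.

By [4, Proposition 9], the onset is of Type I if the outer limit of $\sigma'$ is below $1$. It is of Type II if that limit is $1$ and $\sigma$ is $C^2$ with bounded second derivative on the outer side near the edge. This gives the stated types. ∎

### B. Proofs

**Proof of Lemma 5.** 1) The conditions are necessary by (2) and by the continuity and strict monotonicity of $\psi$. Both masses equal $\psi(b)-\psi(a)$. If $\sigma\in\mathcal M$, then (2) gives $\mu_\sigma([p,q])\le q-p$.

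Conversely, let $\Delta$ be the common mass. Set $\psi(v)=\mu([v,a])$ on $[v^-,a]$ and $\psi(v)=\Delta-\mu([b,v])$ on $[b,v^+]$. Extend $\psi$ continuously, affinely on $[a,b]$ and with slope $-1$ outside $[v^-,v^+]$. Then $\sigma(v)=\psi(v)+v$ lies in $\mathcal S$ and has branch measure $\mu$. It is nondecreasing if $\mu$ has a density bounded by $1$.

2) The potential extends holomorphically to the connected set $\mathbb C\setminus E$ as
$$U_\mu(\zeta)=\int_{v\le a}\frac{d\mu(v)}{\zeta-v}+\int_{v\ge b}\frac{d\mu(v)}{v-\zeta}.\tag{9}$$
Its values on $J$ determine this extension, which determines $\mu$ by Stieltjes inversion. Equation (2) gives $\psi$ on each branch up to a constant, and $\psi(b)-\psi(a)=\mu([b,v^+])$ links the two constants. ∎

**Proof of Lemma 6.** Let $A\subset E$ be a finite union of disjoint nondegenerate compact intervals. Denote by $p_j$ the endpoint of the $j$th interval nearer to $J$, and by $q_j$ the other one. Integration and partial fractions give, for $u\in J$,
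$$\exp U_{\mathbf 1_A}(u)=\prod_j\frac{u-q_j}{u-p_j}=1+\sum_j\frac{\gamma_j}{|u-p_j|},\qquad \gamma_j=|q_j-p_j|\prod_{k\ne j}\frac{p_j-q_k}{p_j-p_k}.\tag{10}$$
Each $\gamma_j$ is positive, since $p_j$ lies outside the other intervals.

Conversely, take any distinct points $p_j\in E$ and any weights $\gamma_j>0$. Consider the rational function that equals $1+\sum_j\gamma_j/|u-p_j|$ on $J$. As we move away from $J$ along the real axis, it starts from $-\infty$ just after each pole. It then tends to $+\infty$ at the next pole, or to $1$ at infinity. Hence it has a zero $q_j$ after each $p_j$ and before the next pole. Its numerator is monic, with degree equal to the number of poles, so these are all its zeros. The function therefore has the form (10) for some $A$.

Now let $g\in\mathcal P_1$, and take $\rho_R$ from Lemma 16. Cut each component of $E_R$ into $L$ equal cells. In each cell of positive mass, choose a concentric closed interval whose length is $1-1/L$ times that mass. For the union $A$ of these intervals, $U_{\mathbf 1_A}\to U_{\rho_R}$ pointwise as $L\to\infty$. By (10) and Lemma 15, $e^{U_{\rho_R}}-1\in\mathcal P$. Letting $R\to\infty$ gives $e^g-1\in\mathcal P$.

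Finally, let $e^g-1\in\mathcal P$. Approximate its measure in (8) weakly by finitely supported measures that avoid $\frac12$. Then $e^g$ is a pointwise limit of functions of the form (10). So $g$ is a pointwise limit of potentials $U_{\mathbf 1_A}\in\mathcal P_1$, and $g\in\mathcal P_1$ by Lemma 15. ∎

**Proof of Theorem 7.** Set $g=1/(\tau f)$ and $G=1/(e^g-1)$, so that $G$ is the unique positive function with $f=\Lambda_\tau\circ G$. By Theorem 4 and Lemma 6, point 3 is equivalent to $g\in\mathcal P_1$.

Point 1 implies $g\in\mathcal P_1$ by (3), Lemma 5, and Lemma 15. If $g\in\mathcal P_1$, Lemma 16 provides regular sigmoids whose periods converge locally uniformly to $\tau g$. Since $g$ is continuous and positive, point 2 follows. Point 2 clearly implies point 1. ∎

**Proof of Theorem 8.** Every period curve lies in $\mathcal P$ by (3). Under point 1, Lemma 15 gives $1/f\in\mathcal P$, and point 3 follows from Theorem 4.

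Under point 3, $\tau f$ is positive and operator concave for each $\tau>0$. By Theorem 7, $\Lambda_\tau(\tau f)$ is a locally uniform limit of FI curves of regular sigmoids. Moreover, $\Lambda_\tau(\tau f)\to f$ locally uniformly as $\tau\to\infty$. A diagonal argument gives point 2, which implies point 1. ∎

**Proof of Corollary 9.** 1) The curve is concave by Theorem 8 and analytic by (9). If it were not strictly concave, it would be affine on a subinterval, hence on $J$. The equality of masses in (9) gives $T(\zeta)=O(|\zeta|^{-2})$ at infinity, which the reciprocal of an affine function cannot satisfy.

2) The drive $G$ lies on or above its chords, and $\Lambda_\tau$ is increasing.

3) The sum is positive and operator concave, so Theorem 8 applies. ∎

**Proof of Theorem 12.** Let $\mathcal C$ and $\mathcal C_1$ be the sets of vectors $(g(u_i))_i$ with $g\in\mathcal P$ and $g\in\mathcal P_1$, respectively. We first describe $\mathcal C$.

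The number $m_k$ in (5) is the divided difference of $(u-a)^k(u-b)^{n-1-k}h$ at the $n$ inputs. These $n$ polynomial factors form a basis of the polynomials of degree less than $n$, so the linear map $h\mapsto m$ is bijective.

For a polynomial $p$ of degree less than $n$, the divided difference of $p(u)/(v-u)$ equals $p(v)/\prod_i(v-u_i)$. Indeed, $(p(u)-p(v))/(v-u)$ has degree at most $n-2$ and contributes nothing. Thus the vector $h_i=1/|u_i-v|$, with $v\in E$, gives
$$m_k=\frac{|v-a|^k\,|v-b|^{n-1-k}}{\prod_i|v-u_i|}.$$
By (7), and by continuity at $\theta=\frac12$, the values of a function (8) therefore give
$$m_k=\int_{[0,1]}\theta^k(1-\theta)^{n-1-k}\,d\lambda'(\theta),\qquad d\lambda'=\ell^{n-1}\prod_iK(u_i,\theta)\,d\lambda.\tag{11}$$
As $\lambda$ ranges over the finite positive measures, so does $\lambda'$.

The truncated Hausdorff moment theorem [9, Chapter III], written in the basis $\theta^k(1-\theta)^{n-1-k}$, states that a vector $m$ has such a representation if and only if $H_0$ and $H_1$ are positive semidefinite. Their quadratic forms are the integrals $\int\omega\,p^2\,d\lambda'$, where $p$ ranges over the polynomials of the appropriate degree. The weights $\omega$ are $1$ and $\theta(1-\theta)$ for odd $n$, and $1-\theta$ and $\theta$ for even $n$. We obtain two facts:

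- **(a)** A vector that passes the test is interior to $\mathcal C$, since positive definiteness is an open condition.
- **(b)** The values of a member of $\mathcal P$ pass the test whenever its measure has infinite support.

*Necessity in point 1.* By Lemma 6, $e^{T/\tau}-1\in\mathcal P$. Suppose that its measure has finite support. Its constant term is zero, because the extension (9) of $T/\tau$ vanishes at infinity. The proof of Lemma 6 then gives $T/\tau=U_{\mathbf 1_A}$ for a nonempty finite union of intervals $A$. By Stieltjes inversion, $d\mu_\sigma=\mathbf 1_A\,dv$. By (2), $\sigma$ is constant on each interval of $A$, which contradicts strict monotonicity. Fact (b) therefore applies.

*Sufficiency in point 1, and point 2.* Let $y=(T_i/\tau)_i$. By Lemma 6, $\mathcal C_1$ is the preimage of $\mathcal C$ under the coordinatewise map $y_i\mapsto e^{y_i}-1$. By fact (a), $y$ is interior to $\mathcal C_1$. Choose an $n$-dimensional simplex with vertices in $\mathcal C_1$ that contains $y$ in its interior.

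Fix any edge conditions. For one sufficiently large $R$, Lemma 16 approximates all $n+1$ vertices by vectors $(U_\rho(u_i))_i$ with $\rho\in\mathcal D_R$, so closely that their convex hull still contains $y$. Since $\mathcal D_R$ is convex and $\rho\mapsto U_\rho$ is linear, some $\rho\in\mathcal D_R$ satisfies $U_\rho(u_i)=y_i$ for all $i$. The last point of Lemma 16 provides the required sigmoid.

*Point 3.* Necessity follows from (3) and fact (b). Conversely, suppose that $(T_i)_i$ passes the test. Passing is an open condition, invariant under positive scaling, and $\tau(e^{T_i/\tau}-1)\to T_i$ as $\tau\to\infty$. Point 1 therefore applies for all large $\tau$.

The set of such $\tau$ is open. It is also closed under increasing $\tau$, since (4) with $r>1$ replaces $\sigma(v)$ by the strictly increasing sigmoid $(1-1/r)v+\sigma(v)/r$. ∎

**Proof of Theorem 14.** We use the Fourier transform $\hat\varphi(\xi)=\int\varphi(t)e^{-i\xi t}dt$ and the coordinates
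$$s=\ln\frac{u-a}{b-u},\qquad t=\ln\frac{v-a}{v-b}.$$
The Jacobian of the second is
$$W(t)=\Big|\frac{dv}{dt}\Big|=\frac{(v-a)(v-b)}{\ell}=\frac{\ell}{4\sinh^2(t/2)}.$$
The interval $(b,w)$ corresponds to $t>t_0$, where $t_0=t(w)>0$. We must show that $\mathcal E(\delta,w)\ln(1/\delta)\to\pi^2W(t_0)/2$.

*Upper bound.* Let $\rho$ be the difference of the two branch densities. Then $|\rho|\le1$ and $|U_\rho|\le\delta$ on $J$. By (2), the quantity to bound is $|D|$, where
$$D=\int_{t_0}^\infty\rho\,W\,dt.$$

Identity (6) becomes
$$|v-u|=\frac{\ell\cosh((s-t)/2)}{2|\sinh(t/2)|\cosh(s/2)}.$$
Set $\kappa(s)=1/\cosh(s/2)$ and $\varphi_0=\rho/(2|\sinh(t/2)|)$. We obtain the convolution equation $\kappa*\varphi_0=\kappa\,U_\rho$. The function $\varphi_0$ is integrable, because $\rho$ has compact support in $v$ and so vanishes near $t=0$. Since $\hat\kappa(\xi)=2\pi/\cosh(\pi\xi)$ and $\|\kappa\|_1=2\pi$,
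$$|\hat\varphi_0(\xi)|\le\delta\cosh(\pi\xi).$$

To get a bound near $t=0$ that is independent of the pair, set
$$B(t)=\frac{1-(\sin t)/t}{2|\sinh(t/2)|},\qquad \varphi=\rho B.$$
With $B(0)=0$, the function $B$ is bounded and continuous. Multiplication by $(\sin t)/t$ averages a Fourier transform over an interval of radius $1$. Therefore
$$|\varphi|\le B,\qquad|\hat\varphi(\xi)|\le2\delta\,e^{\pi(|\xi|+1)}.\tag{12}$$

We have $D=\int\varphi\chi$, where $\chi=\mathbf 1_{t>t_0}\,\eta$ and $\eta=W/B$. On $[t_0,\infty)$, the function $\eta$ is smooth and decays exponentially together with its first two derivatives. The distributional derivative $\nu$ of $\mathbf 1_{t>t_0}\,\eta'$ is thus a finite signed measure, and
$$\hat\chi(\xi)=\frac{\eta(t_0)e^{-i\xi t_0}}{i\xi}+\frac{\hat\nu(\xi)}{(i\xi)^2},\qquad\xi\ne0.$$

By the theorem of Sz.-Nagy [11], see also [12], there is $N\in L^1(\mathbb R)$ with $\|N\|_1=\pi/2$ and $\hat N(\xi)=1/(i\xi)$ for $|\xi|\ge1$. For $\Omega\ge1$, put $N_\Omega(t)=N(\Omega t)$ and
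$$Q=\eta(t_0)\,N_\Omega(\cdot-t_0)+N_\Omega*N_\Omega*\nu.$$
Then $\hat Q=\hat\chi$ for $|\xi|\ge\Omega$, and $\|\chi-Q\|_1$ is bounded independently of $\Omega$. Fourier inversion and (12) give
$$\Big|\int\varphi\,(\chi-Q)\Big|\le C\,\delta\,\Omega\,e^{\pi\Omega},$$
where $C$ depends only on $a$, $b$, and $w$. By (12) and dominated convergence as $\Omega\to\infty$,
$$\Big|\int\varphi\,Q\Big|\le\frac{\eta(t_0)}{\Omega}\int|N(x)|\,B\Big(t_0+\frac x\Omega\Big)dx+O(\Omega^{-2})=\frac{\pi W(t_0)}{2\Omega}\big(1+o(1)\big).$$
Both estimates are uniform over the pairs of sigmoids. The choice $\pi\Omega=\ln(1/\delta)-3\ln\ln(1/\delta)$ makes the first one $O(\ln^{-2}(1/\delta))$, which proves the upper bound.

*Lower bound.* We use a smoothed version of the square wave that is extremal in Bohr's inequality. The function $s(\zeta)=\ln\frac{\zeta-a}{b-\zeta}$ maps $\mathbb C\setminus E$ conformally onto the strip $|\operatorname{Im}s|<\pi$. Fix $\alpha\in(0,1)$, let $\Omega$ be a positive integer multiple of $2\pi/t_0$, and define
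$$\Phi(\zeta)=4\operatorname{artanh}\frac{\alpha\cos(\Omega s(\zeta))}{\cosh(\pi\Omega)},\qquad c=4\operatorname{artanh}\alpha.$$

The argument of $\operatorname{artanh}$ has modulus at most $\alpha$. Hence $\Phi$ is holomorphic and bounded, with $|\operatorname{Im}\Phi|<\pi$. It extends continuously to both sides of $E\setminus\{a,b\}$. On $J$, it is real and satisfies $|\Phi|\le2ce^{-\pi\Omega}$, by convexity of $\operatorname{artanh}$ on $[0,1)$. At infinity, $s=\pm i\pi+O(1/|\zeta|)$, so $\Phi=c+O(1/|\zeta|)$.

Cauchy's formula on $\mathbb C\setminus E$ now gives, for $u\in J$,
$$\Phi(u)=c+\frac1\pi\int_E\frac{\operatorname{Im}\Phi(v+i0)}{v-u}\,dv=c+U_\rho(u).$$
Here $\rho=\operatorname{Im}\Phi(v+i0)/\pi$ on the right of $J$, and $\rho=-\operatorname{Im}\Phi(v+i0)/\pi$ on the left. Thus $|\rho|\le1$ and $\rho=O(1/|v|)$. If $\rho_\pm$ are the positive and negative parts of $\rho$, then $c+U_{\rho_+}$ and $U_{\rho_-}$ lie in $\mathcal P_1$, and their difference is $\Phi$.

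Apply the first point of Lemma 16 to both functions with the same large $R$. Replace each resulting density $\rho_R$ by $\alpha\rho_R+(1-\alpha)\mathbf 1_{E_R}$. By Lemma 5, we obtain the branch measures of two sigmoids in $\mathcal M$. For $R$ large enough, their spikes reach $w$, their periods differ by at most $3c\tau e^{-\pi\Omega}$ on $J$, and their increments over $[b,w]$ differ by $\alpha\big|\int_{t_0}^\infty\rho W\,dt\big|$.

On the upper side of $(b,\infty)$, we have $s=t+i\pi$. Hence $\rho=-p_\Omega(\Omega t)$ there, with
$$p_\Omega(x)=\frac4\pi\operatorname{Im}\operatorname{artanh}\big(\alpha\cos x+i\alpha\tanh(\pi\Omega)\sin x\big).$$
As $\Omega\to\infty$, this function converges uniformly to $\frac4\pi\sum_{k\text{ odd}}\alpha^k\sin(kx)/k$, where $k$ runs over the positive odd integers. It also satisfies $p_\Omega(x+\pi)=-p_\Omega(x)$. Its periodic primitive $Y_\Omega$ of mean zero has the same symmetry, so
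$$-Y_\Omega(0)=\frac12\int_0^\pi p_\Omega\,dx\longrightarrow\frac4\pi\sum_{k\text{ odd}}\frac{\alpha^k}{k^2}.$$

The primitive of $Y_\Omega$ vanishing at $0$ is bounded uniformly in $\Omega$. Since $\Omega t_0\in2\pi\mathbb Z$, two integrations by parts give
$$\int_{t_0}^\infty p_\Omega(\Omega t)W(t)\,dt=-\frac{Y_\Omega(0)\,W(t_0)}{\Omega}+O(\Omega^{-2}).$$
Take the smallest admissible $\Omega$ with $3ce^{-\pi\Omega}\le\delta$. Then $\pi\Omega\sim\ln(1/\delta)$, and
$$\liminf_{\delta\to0}\ \mathcal E(\delta,w)\ln(1/\delta)\ge4\alpha\,W(t_0)\sum_{k\text{ odd}}\frac{\alpha^k}{k^2}.$$
As $\alpha\to1$, the sum tends to $\pi^2/8$, which matches the upper bound. ∎
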